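# SparseTube: Tight Bounding Tubes in Fixed Polynomial Time for Smooth and Transversal ReLU Continuous-Depth Models

Claude

*Autonomous unpublished manuscript*

## Abstract

GoTube encloses the executions of a continuous-depth model by inflating the largest sampled perturbation by a factor $\mu>1$. Its convergence theorem says that some number of samples makes this enclosure conservative with a prescribed probability. That number can be exponential in the state dimension. We present SparseTube, which gives the same guarantee for neural networks of bounded depth and spectral norm, with an explicit number of samples independent of dimension and width. The guarantee holds at all times of the horizon simultaneously. The samples are found in polynomial time, and the degree of the polynomial does not depend on $\mu$. The result covers smooth activations. It also covers arbitrary Lipschitz activations, such as ReLU, provided the central execution moves at bounded speed and does not linger at their kinks. Under the randomized exponential time hypothesis, the condition on kinks cannot be dropped, and our exponent in $\mu-1$ is optimal for smooth activations.

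## Introduction

A continuous-depth model lets a neural network define the vector field of a differential equation (Chen et al. 2018). To verify its robustness, one bounds how far executions starting in a ball can move from the execution of its center. Call the largest such distance at time $t$ the maximum perturbation $m^\star_t$.

GoTube (Gruenbacher et al. 2022) samples a set $\mathcal V$ uniformly from the surface of the ball and records the largest observed distance $\bar m_{t,\mathcal V}$. Its main theorem states that for each time $t$, tightness factor $\mu>1$ and $\gamma\in(0,1)$, some sample size achieves $\Pr(\mu\,\bar m_{t,\mathcal V}\ge m^\star_t)\ge1-\gamma$. The proof waits for a small spherical cap to contain the maximizer. In dimension $n$, this takes exponentially many samples, and recent lower bounds show that similar costs are inherent in estimating reachsets from independent endpoints (Liu et al. 2026). A verifier, however, knows the weights of the network. Can it use them to remove the exponential?

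We show that it can, for three reasons. 1) A perturbation of bounded Euclidean norm moves only a few neurons appreciably, so some nearly worst perturbation combines a few explicit directions. 2) Under spectral norm bounds, each direction interacts appreciably with only a few others, so the right combination can be found without trying them all. 3) Integration in time smooths a kink that is crossed quickly, so ReLU flows behave like smooth ones.

Our contributions are the following:

- A deterministic replacement for Lipschitz caps, whose radius is measured neuron by neuron (Theorem 1).
- A convergence guarantee for the whole tube, with a dimension-free sample size and a fixed polynomial running time. It requires neither stable dynamics nor smooth activations (Theorem 2).
- Lower bounds for black-box sampling, and for the dependence on tightness, initial radius, kinks and time horizon (Theorem 3).

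## Related Work

**Global Optimization.** The closest algorithmic result we know is due to Brandão and Harrow (2015). They approximate $2\to q$ matrix norms to additive error $\varepsilon$ in time $n^{O(1/\varepsilon^2)}$ by enumerating sparse nets. We also start from a sparse net, built by the online-learning argument of Zhang (2002). We apply it to a nonlinear flow and remove $\varepsilon$ from the exponent of $n$. For the latter step we adapt greedy packing from parameterized algorithms (Chen et al. 2004). Thresholding interactions into blocks has also been used for sparse PCA (Del Pia, Zhou, and Zhu 2024).

**Verification of Neural Networks.** Verifying ReLU networks is NP-hard (Katz et al. 2017) and remains hard when parameterized by dimension (Froese et al. 2025). Complete verifiers for smooth networks use branch and bound (Entesari and Fazlyab 2026). Learning theory has observed that smooth coordinatewise activations give width-independent bounds (Vardi, Shamir, and Srebro 2022), and that maximum norms control their nonlinearity (Liu, Zhu, and Belkin 2020). It is classical that flows are differentiable across transversal switches (Filippov 1988). We need an estimate of this kind that is uniform in the number of neurons.

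**Verification of Continuous-time Systems.** Table 1 lists sampling methods with geometric guarantees. The earlier methods apply to more general vector fields than ours, and they rely on covering the initial set or its boundary.

| Technique | Quantity bounded | Samples in dimension $n$ |
|---|---|---|
| SLR (Gruenbacher et al. 2021) | radius | $O(\log(1/\gamma)(\delta_0/r)^{2n})$, for ball radius $\delta_0$ and cap radius $r$ |
| GoTube (Gruenbacher et al. 2022) | radius | finite, exponential in the worst case |
| Lew, Bonalli, and Pavone (2023) | convex hull | exponential |
| Liu et al. (2026) | Hausdorff error | exponential, with a lower bound |
| **SparseTube** | radius, at all times | **independent of $n$** |

*Table 1: Sampling-based reachability guarantees.*

## Setup

*Continuous-depth models.* We consider networks with $n$ states and $p\ge1$ neurons:
$$\partial_tx=Ax+B\sigma(z)+b_1,\qquad z=Ux+D\sigma(z)+b_2,\qquad x(0)\in\mathcal B_0=B(x_0,\delta_0).\tag{1}$$
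The neurons form $\ell$ layers, and $D_{ij}\ne0$ only if neuron $j$ lies in an earlier layer than neuron $i$. The map $\sigma$ applies a 1-Lipschitz function $\sigma_i$ to each coordinate. The matrices $A,B,U,D$ have spectral norm at most $W$, where $W\ge1$, and the biases are arbitrary. This includes CT-RNNs and multilayer vector fields with skip connections.

Let $\chi(t,x)$ be the flow on $[0,T]$ and let $d(t,x)=\|\chi(t,x)-\chi(t,x_0)\|$. Put $m^\star_t=\max_{x\in\mathcal B_0}d(t,x)$ and $\bar m_{t,\mathcal V}=\max_{x\in\mathcal V}d(t,x)$.

**Definition 1 (Tight Bounding Tube).** A set $\mathcal V\subset\mathcal B_0$ gives a *$\mu$-tight bounding tube* if $\mu\,\bar m_{t,\mathcal V}\ge m^\star_t$ for all $t\in[0,T]$.

The radii $\mu\,\bar m_{t,\mathcal V}$ are then conservative, and they never exceed $\mu\,m^\star_t$. From now on, $z_i(s)$ is the preactivation of neuron $i$ along the central execution $\chi(s,x_0)$.

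**Definition 2 (Kink Modulus).** Let $o_i(s,h)$ be the diameter of the set of secant slopes $\big(\sigma_i(z_i(s)+a)-\sigma_i(z_i(s))\big)/a$ with $0<|a|\le h$. A *kink modulus* is a function $\omega$ such that $\omega(h)\to0$ as $h\to0$ and $\int_0^To_i(s,h)\,ds\le\omega(h)$ for all $i$ and $h$.

By dominated convergence, a kink modulus exists whenever each $\sigma_i$ is differentiable at $z_i(s)$ for almost every $s$. For ReLU, the integral is at most the time that $z_i$ spends in $(-h,h)$. Boundedly many uniformly transversal crossings therefore give $\omega(h)=O(h)$.

*The perturbation system.* Write an initial state as $x_0+\delta_0u$. The deviations $y$ of the state and $\zeta$ of the preactivations, both divided by $\delta_0$, satisfy
$$\partial_sy=Ay+Bg_s(\zeta),\qquad\zeta=Uy+Dg_s(\zeta),\qquad y(0)=u,\tag{2}$$
where $g_{s,i}(a)=\big(\sigma_i(z_i(s)+\delta_0a)-\sigma_i(z_i(s))\big)/\delta_0$. We also use Eq. (2) with other 1-Lipschitz activations and the same paths $z_i$. Such a system has *curvature* $\rho$ if every $g_{s,i}$ has a $\rho$-Lipschitz derivative.

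*Conventions.* The letter $c$ denotes constants depending only on $W$ and $\ell$. The letter $C$ denotes constants of the form $e^{c(1+T)}$. Both may change between occurrences. The vector field of Eq. (2) is $L$-Lipschitz with $L\le c$, so
$$\|y(s;u)-y(s;u')\|+\|\zeta(s;u)-\zeta(s;u')\|\le C\|u-u'\|,\qquad\big|\partial_s\log\|y(s;u)\|\big|\le L\quad(u\ne0).\tag{3}$$
The flow is a homeomorphism, so $\|y(t;u)\|$ attains its maximum over the unit ball on the sphere. As in the analysis of GoTube, we treat integration and linear algebra as exact. Each such operation is charged a cost polynomial in its dimension.

## Main Results

We describe the algorithm first, for a system of curvature $\rho$. Set
$$\varepsilon=\min(\mu-1,1),\qquad\eta=\varepsilon/C_0,\qquad k=\lceil\rho^2/\eta^2\rceil+2,\qquad Z=2k/\eta,$$
where $C_0$ is a sufficiently large constant of type $C$. The number $k$ will take over the role of the dimension.

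Let $\Sigma_s=\operatorname{diag}(g_{s,i}'(0))$ and
$$U_s=(I-D\Sigma_s)^{-1}U,\qquad D_s=(I-D\Sigma_s)^{-1}D,\qquad B_s=B+B\Sigma_sD_s.$$
These matrices have norm at most $c$. Let $\Phi(s,s')$ be the transition matrix of the variational equation $\partial_sy=(A+B\Sigma_sU_s)y$. For a target time $t>0$, write $\Phi=\Phi(t,0)$ and $F(u)=\|y(t;u)\|^2$. Let $G_s$ be the $2p\times n$ matrix obtained by stacking $U_s\Phi(s,0)$ and $B_s^\top\Phi(t,s)^\top\Phi$.

Let $e_1,\dots,e_n$ be orthonormal eigenvectors of $Q=\Phi^\top\Phi$, in order of decreasing eigenvalue. Let $E$ be the span of the first $\min(k,n)$ of them, and let $\lambda$ be the smallest eigenvalue on $E$. With $\Pi$ the projection onto $E^\perp$, put $H=\Pi(\lambda I-Q)\Pi\succeq0$.

Draw $s_1,\dots,s_k$ independently and uniformly from $[0,t]$, and fix a sufficiently fine mesh $\nu=Z^{-C}$. The *dictionary* $\mathcal D$ is the indexed family of the following *atoms*:

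- $xe_i$, for $i\le\min(k,n)$ and $x\in\nu\mathbb Z\cap[-3,3]$;
- $\pm k^{-1/2}\big((1+\alpha)I+\beta H\big)^{-1}\Pi\psi$, for each row $\psi$ of each $G_{s_j}$ and all $\alpha,\beta\in\nu\mathbb Z\cap[0,1/\nu]$.

Since $\|G_s\|\le C$,
$$|\mathcal D|\le pZ^C,\qquad\sum_{a\in\mathcal D}aa^\top\preceq Z^CI.\tag{4}$$
For a multiset $X$ of atoms, $u_X$ denotes its sum. Lemma 3 in the Appendix constructs an explicit *interaction graph* on $\mathcal D$. A *cluster* is a nonempty multiset of at most $2k$ atoms whose support is connected in this graph.

> **Algorithm 1: SparseTube**
>
> **Require:** the network, $\mathcal B_0$, $T$, $\mu$, $\gamma$, and the data of case (a) or (b) of Theorem 2
>
> 1. In case (b), smooth the perturbation system (Lemma 5).
> 2. Choose a uniform grid of $n_T\le C/\varepsilon$ times in $(0,T]$, and set $\mathcal V\leftarrow\emptyset$.
> 3. For each grid time $t$, repeat $\lceil\log_2(n_T/\gamma)\rceil$ times:
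>    - Draw $\mathcal D$ and compute its interaction graph.
>    - Compute $F(u_X)$ for every cluster $X$, and prune the clusters (Lemma 4).
>    - For every sum $u\ne0$ of retained clusters of total size at most $2k$, add $x_0+\delta_0u/\|u\|$ to $\mathcal V$.
> 4. **Return** $\mathcal V$ and the radii $\mu\,\bar m_{t,\mathcal V}$.

The analysis uses caps that constrain each neuron separately. In high dimension they are much larger than Euclidean caps.

**Definition 3 (Neuron Cap).** Let $|h|_t=\frac1t\int_0^t\|G_sh\|_\infty\,ds$. The *neuron cap* of radius $r$ around $u$ is $\{u+h:|h|_t\le r\}$.

**Theorem 1 (Radius of Neuron Caps).** *For a system of curvature $\rho$, let $\Gamma(u)=F(u)-\|\Phi u\|^2$. If $\|u\|,\|h\|\le3$, then*
$$|\Gamma(u+h)-\Gamma(u)|\le C\rho\,|h|_t.\tag{5}$$
*If $h=b\,j^{-1/2}\sum_{i=1}^j\pm v_i$, with $0\le b\le3$, orthonormal $v_i$ and independent uniform signs, then*
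$$|\mathbb E\,\Gamma(u+h)-\Gamma(u)|\le C\rho/\sqrt j.\tag{6}$$

Thus on a cap of radius $\eta/\rho$, the squared distance is a known quadratic plus a constant, up to $C\eta$. Complete proofs of all theorems appear in the Appendix. *Proof sketch:* The nonlinear response of a neuron changes by about $\rho$ times its displacement times the change of that displacement. We bound the displacements in the Euclidean norm and their changes in the maximum norm.

**Theorem 2 (Dimension-Free Convergence).** *Let $\mu>1$ and $\gamma\in(0,1)$. Suppose that one of the following holds.*

*(a) Every $\sigma_i$ has a $\kappa$-Lipschitz derivative. Set $\rho=\kappa\delta_0$.*

*(b) Every path $z_i$ is $V$-Lipschitz, with $V\ge1$, and $\omega$ is a kink modulus. Choose $1=\theta_0\ge\dots\ge\theta_\ell>0$ with*
$$\omega(2\theta_l/\eta)\le\eta^4\theta_{l-1}/V\qquad(1\le l\le\ell),\tag{7}$$
*and set $\rho=\delta_0/\theta_\ell$.*

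*Then Algorithm 1 returns a set $\mathcal V$ of at most*
$$N=\lceil\log_2(2/\gamma)\rceil\exp\big(Ck\log^2Z\big)$$
*points on the surface of $\mathcal B_0$ such that*
$$\Pr\big(\mu\,\bar m_{t,\mathcal V}\ge m^\star_t\ \text{ for all }t\in[0,T]\big)\ge1-\gamma.$$
*It simulates at most $pN$ perturbed executions and runs in time $N\cdot\operatorname{poly}(n,p)$, where the degree of the polynomial is an absolute constant.*

Neither $n$ nor $p$ enters $N$. In case (a), the exponent is $C(1+\kappa^2\delta_0^2/\varepsilon^2)$ up to logarithmic factors. For transversal ReLU networks with $\omega(h)\le Vh$, case (b) applies with $\rho=\delta_0(2V^2/\eta^5)^\ell$.

*Proof sketch:* Theorem 1 shows that some sum of $2k$ atoms is nearly optimal. The interaction graph has dimension-free degree, and $F$ is nearly additive over nonadjacent clusters. Clusters with equal norm and value are therefore interchangeable, and a dimension-free number of them suffices. Case (b) reduces to bounded curvature by smoothing each layer at its own scale.

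## Lower Bounds

We next examine which hypotheses and costs are necessary. The randomized exponential time hypothesis (ETH) states that satisfiability of 3-CNF formulas with $s$ clauses cannot be decided with bounded error in time $2^{o(s)}$ (see Impagliazzo, Paturi, and Zane 2001).

**Theorem 3 (Limits of Tight Verification).**

*(a) Let $\mu<5/4$. Consider any procedure that chooses $N$ points of $\mathcal B_0$ using only the executions and Jacobians of earlier points. On some one-neuron network with $W=T=\delta_0=1$ and $\kappa=2$, it has $\Pr(\mu\,\bar m_{T,\mathcal V}\ge m^\star_T)\le Ne^{-n/8}$.*

*(b) Assume randomized ETH. There are absolute constants $W$ and $\varepsilon_0>0$ such that, for $\ell=1$ and any $a\in(0,1)$, no algorithm returns a number in $[m^\star_T,\mu m^\star_T]$ with probability $2/3$ in time $\operatorname{poly}(n,p)$ multiplied by*

1. *$\exp(O(\delta_0^{2-a}))$, for tanh networks with $\varepsilon=\varepsilon_0$ and $T=1$;*
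2. *$\exp(O(\varepsilon^{-2+a}))$, for smooth networks with $\kappa=\delta_0=T=1$;*
3. *$\exp(O(n^{1-a}))$, for ReLU networks with $\varepsilon=\varepsilon_0$ and $\delta_0=T=V=1$;*
4. *$\exp(O(e^{(2-a)T}))$, for tanh networks with $\varepsilon=\varepsilon_0$ and $\delta_0=1$.*

*Proof sketch:* Part (a) hides the nonlinearity in a spherical cap, as in lower bounds for ridge functions (Mayer, Ullrich, and Vybíral 2015). Part (b) lets one state variable count the satisfied clauses of a formula.

## Discussions, Scope and Conclusions

SparseTube turns an existence statement for one time step into an explicit, dimension-free guarantee for the whole tube.

**GoTube versus SparseTube?** Both output $\mu$ times a sample maximum. By Theorem 3(a), GoTube needs $(1-\gamma)e^{n/8}$ samples on some networks covered by Theorem 2, and so does every other black-box sampler. The improvement requires reading the weights.

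**Can the bound be improved?** For smooth activations, items 1 and 2 of Theorem 3(b) show that the powers in $\delta_0^2/\varepsilon^2$ are optimal. Item 3 shows that the dependence on the kink modulus cannot be removed. Our bound is doubly exponential in $T$ for smooth activations, and item 4 shows that this is necessary in the worst case.

**Limitations of SparseTube.** The result is theoretical. Its constants are large, and we report no experiments. It applies to networks of the form (1), whereas GoTube is formulated for general Lipschitz fields. In case (b), $V$ and $\omega$ must be known and valid for every neuron.

**Future of SparseTube.** The best power of $1/\varepsilon$ in case (b) remains open. It would also be useful to allow a few neurons that stay at their kinks.

## Appendix: Proofs of the Theorems

Through Lemma 4, fix $t$ and a system of curvature $\rho$. Products, squares, absolute values and inequalities of vectors are taken coordinatewise. The constants in the lemmas do not depend on $C_0$.

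Let $r_s(\zeta)=g_s(\zeta)-\Sigma_s\zeta$. Each coordinate of $r_s$ is 2-Lipschitz, has a $\rho$-Lipschitz derivative, and vanishes at $0$ together with that derivative. Hence
$$|r(\zeta+h)-r(\zeta)|\le\rho(|\zeta|+|h|)|h|,\qquad|r(\zeta+\zeta')-r(\zeta)-r(\zeta')|\le\rho|\zeta\zeta'|.\tag{S1}$$
For $q:[0,t]\to\mathbb R^p$, define
$$(\mathcal Au)(s)=U_s\Phi(s,0)u,\qquad\mathcal Rq=\int_0^t\Phi(t,s)B_sq(s)\,ds,$$
$$(\mathcal Kq)(s)=D_sq(s)+\int_0^sU_s\Phi(s,s')B_{s'}q(s')\,ds'.$$
With $q_u=r(\zeta(\cdot\,;u))$, variation of constants gives
$$\zeta(\cdot\,;u)=\mathcal Au+\mathcal Kq_u,\qquad y(t;u)=\Phi u+\mathcal Rq_u.$$
Thus $q_u$ is a fixed point of $\Psi_u(q)=r(\mathcal Au+\mathcal Kq)$.

**Lemma 1 (Stability).** *In each of the norms $\int_0^t\|q(s)\|ds$ and $\sup_s\|q(s)\|$, the iterate $\Psi_u^j$ is $C2^{-j}$-Lipschitz, and $\|q-q_u\|\le C\|q-\Psi_u(q)\|$ for every bounded $q$.*

*Proof.* We have $\Psi_u^j(q)-\Psi_u^j(q')=S_j\mathcal K\cdots S_1\mathcal K(q-q')$, where the $S_i(s)$ are diagonal with entries in $[-2,2]$. Split each $\mathcal K$ into its instantaneous part and its integral part. This gives $2^j$ terms.

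Since $D_s$ is strictly block triangular, a term with $\ell$ consecutive instantaneous factors vanishes. A nonzero term with $i$ integral factors therefore has $j<\ell(i+1)$. Using $\|\Phi(s,s')\|\le e^{L(s-s')}$, its norm is at most
$$c^je^{LT}T^i/i!\le4^{-j}e^{LT}(4c)^\ell\exp\big((4c)^\ell T\big)\le C4^{-j}.$$
This proves the first claim. The second follows by summing $\|\Psi_u^j(q)-\Psi_u^{j+1}(q)\|$ over $j\ge0$. ∎

**Proof of Theorem 1.** Write $R(u)=\mathcal Rq_u$ and $\zeta=\zeta(\cdot\,;u)$. By Eq. (3), $R(u)$, $R(u+h)$ and $\zeta(s)$ have norm at most $C$. Apply Lemma 1 to $\Psi_{u+h}$ at $q=q_u$ and use Eq. (S1):
$$\|R(u+h)-R(u)\|\le C\rho\int_0^t\big\|(|\zeta|+|\mathcal Ah|)\,|\mathcal Ah|\big\|\,ds.\tag{S2}$$
Since $\Gamma(u)=2\langle\Phi u,R(u)\rangle+\|R(u)\|^2$,
$$\big|\Gamma(u+h)-\Gamma(u)-2\langle\Phi h,R(u)\rangle\big|\le C\|R(u+h)-R(u)\|.$$
The right side of Eq. (S2) is at most $C\rho|h|_t$. Moreover, $\|q_u(s)\|_1\le\rho\|\zeta(s)\|^2\le C\rho$, so
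$$|\langle\Phi h,R(u)\rangle|\le\int_0^t\|G_sh\|_\infty\|q_u(s)\|_1\,ds\le C\rho|h|_t.$$
This proves Eq. (5).

For random $h$, the term $\langle\Phi h,R(u)\rangle$ has mean zero. At each time $s$, the coordinates of $\mathcal Ah$ are sums of independent random signs with fixed coefficients. Each variance is at most $C/j$, and the variances sum to at most $C$. Each fourth moment is at most three times the squared variance. The integrand of Eq. (S2) thus has second moment at most $C/j$, which proves Eq. (6). ∎

**Lemma 2 (Sparse near-maximizer).** *Let $F^\star=\max_{\|u\|\le1}F(u)$. With probability at least $1/2$, some multiset $X$ of at most $2k$ atoms satisfies $|\|u_X\|^2-1|\le C\eta$ and $F(u_X)\ge F^\star-C\eta$.*

*Proof.* Fix a unit maximizer $u^\star$. If $k\ge n$, round its coordinates in the basis $(e_i)$ to the mesh. Otherwise write $u^\star=e^\star+v^\star$ with $e^\star\in E$ and $v^\star\in E^\perp$, and consider the convex set
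$$K=\{v\in E^\perp:\ \|v\|^2\le\|v^\star\|^2+\eta,\ \ \langle v,Hv\rangle\le\langle v^\star,Hv^\star\rangle+\eta\}.$$

*Step 1: reaching the cap.* Set $w_1=0$. Given $w_j$, let $v_j$ be its projection onto $K$. Choose a signed row $\psi_j$ of $G_{s_j}$ with $\langle\psi_j,v^\star-v_j\rangle=\|G_{s_j}(v^\star-v_j)\|_\infty$, and set $w_{j+1}=w_j+k^{-1/2}\Pi\psi_j$.

The function $\varphi(w)=\max_{v\in K}(\langle w,v\rangle-\|v\|^2/2)$ vanishes at $0$. Its gradient is the projection onto $K$, which is 1-Lipschitz. Therefore
$$k^{-1/2}\sum_{j\le k}\langle\psi_j,v^\star\rangle-\tfrac12\le\varphi(w_{k+1})\le k^{-1/2}\sum_{j\le k}\langle\psi_j,v_j\rangle+C.$$
It follows that $\sum_j\|G_{s_j}(v^\star-v_j)\|_\infty\le C\sqrt k$. Since $v_j$ is independent of $s_j$, we get $\mathbb E\sum_j|v^\star-v_j|_t\le C\sqrt k$. By Markov's inequality, with probability at least $1/2$ some $j\le k$ has $|v^\star-v_j|_t\le C/\sqrt k$. Fix it, and write $v=v_j$ and $w=w_j$. Eq. (5) gives
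$$\Gamma(e^\star+v)\ge\Gamma(u^\star)-C\eta.$$

*Step 2: restoring the norm.* Put $b^2=\|v^\star\|^2+\eta-\|v\|^2\in[0,2]$. Take $h$ as in Eq. (6), using $k-1$ orthonormal vectors of $E$ orthogonal to $e^\star$. Then $u=e^\star+h+v$ has $\|u\|^2=1+\eta$, and $\mathbb E\,\Gamma(u)\ge\Gamma(u^\star)-C\eta$. Since $Q$ preserves $E$ and $v\in K$,
$$\begin{aligned}\mathbb E\|\Phi u\|^2&\ge\|\Phi e^\star\|^2+\lambda b^2+\lambda\|v\|^2-\langle v,Hv\rangle\\&\ge\|\Phi e^\star\|^2+\lambda\|v^\star\|^2-\langle v^\star,Hv^\star\rangle-\eta=\|\Phi u^\star\|^2-\eta.\end{aligned}$$
Hence some choice of signs gives $F(u)\ge F^\star-C\eta$.

*Step 3: rounding to atoms.* The origin satisfies both constraints of $K$ strictly. The projection therefore has Lagrange multipliers $\alpha,\beta\ge0$, and $v=((1+\alpha)I+\beta H)^{-1}w$. They satisfy
$$\alpha\|v\|^2+\beta\langle v,Hv\rangle=\langle w-v,v\rangle\le\|w\|^2\le Ck.$$
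A positive multiplier belongs to an active constraint, whose value is at least $\eta$. Thus $\alpha,\beta\le Ck/\eta$. Rounding them to the mesh moves $v$ by at most $C\nu\sqrt k$ and turns it into a sum of at most $k$ atoms. Rounding the coordinates of $e^\star+h$ costs at most $\nu\sqrt k$ and uses $k$ more atoms. For $\nu=Z^{-C}$ small enough, the total displacement is at most $\eta$. Eq. (3) completes the proof. ∎

Put $\tau=\eta/(6k)$. The letter $P$ denotes quantities of the form $\exp(C\log^2Z)$ and may change between occurrences.

**Lemma 3 (Interaction graph).** *In time $P\cdot\operatorname{poly}(n,p)$, one can compute a graph on $\mathcal D$ with the following properties. Each atom is adjacent to itself and to at most $\Delta\le P$ atoms in total. If $|X|+|X'|\le2k$ and no atom of $X$ is adjacent to an atom of $X'$, then*
$$2|\langle u_X,u_{X'}\rangle|\le\tau,\qquad|F(u_X+u_{X'})-F(u_X)-F(u_{X'})|\le\tau.$$

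*Proof.* *Step 1: envelopes.* Let $\mathcal K_2$ be obtained from $\mathcal K$ by squaring every entry of $D_s$ and of the kernel $U_s\Phi(s,s')B_{s'}$. The squared entries of a matrix of norm at most $C$ have row and column sums at most $C^2$. Hence $\mathcal K_2$ has operator norm at most $C$ for both $\sup_s\|\cdot\|_1$ and $\sup_s\|\cdot\|_\infty$.

Let $J=\lceil C\log Z\rceil$, with the constant fixed in Step 3. Let $\phi_i(s)$ be column $i$ of $\Phi(t,s)B_s$. For atoms $a,a'$, define
$$\pi_a=\sum_{j=0}^J\mathcal K_2^j\big((\mathcal Aa)^2\big),\qquad Y_a=\Phi aa^\top\Phi^\top+\int_0^t\sum_i\pi_{a,i}\,\phi_i\phi_i^\top ds,$$
$$\mathcal I(a,a')=\langle a,a'\rangle^2+\operatorname{tr}(Y_aY_{a'})+\int_0^t\langle\pi_a,\pi_{a'}\rangle\,ds.$$
These quantities are computed by iterated integrals along the central execution. Eq. (4) and $\sum_i\phi_i\phi_i^\top\preceq CI$ give
$$\|\pi_a(s)\|_1\le P,\qquad\Big\|\sum_a\pi_a(s)\Big\|_\infty\le P,\qquad\operatorname{tr}Y_a\le P,\qquad\sum_aY_a\preceq PI.$$
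Thus $\mathcal I$ is symmetric and nonnegative, and
$$\sum_{a'}\mathcal I(a,a')\le P\quad\text{for every }a.\tag{S3}$$

*Step 2: the envelopes dominate the flow.* Let $u=u_X$ with $|X|\le2k$, so that $\|u\|\le Z^C$. Set $q^j=\Psi_u^j(0)$, $\zeta^j=\mathcal Au+\mathcal Kq^j$ and $\hat y=\Phi u+\mathcal Rq^{J+1}$. By Lemma 1 and Eq. (3),
$$\sup_s\|\zeta^j(s)-\zeta(s;u)\|\le Z^C2^{-j},\qquad\|\hat y-y(t;u)\|\le Z^C2^{-J}.\tag{S4}$$
Since $|q^{j+1}|\le\rho(\zeta^j)^2$, we have $\|q^{j+1}(s)\|_1\le Z^C$. The Cauchy–Schwarz inequality with weights $|q^{j+1}|$ yields
$$(\zeta^{j+1})^2\le2(\mathcal Au)^2+Z^C\mathcal K_2\big((\zeta^j)^2\big).$$
Iterating, and using $(\mathcal Au)^2\le2k\sum_{a\in X}(\mathcal Aa)^2$, gives the first inequality in
$$(\zeta^J)^2\le P\sum_{a\in X}\pi_a,\qquad\hat y\hat y^\top\preceq P\sum_{a\in X}Y_a.\tag{S5}$$
The second follows from the first, because every vector $v$ satisfies
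$$\langle v,\hat y\rangle^2\le4k\sum_{a\in X}\langle v,\Phi a\rangle^2+Z^C\int_0^t\sum_i(\zeta^J_i)^2\langle v,\phi_i\rangle^2ds.$$

*Step 3: additivity.* Suppose that $\mathcal I\le\iota$ on $X\times X'$, and mark the quantities of $X'$ with primes. Eq. (S5) and the definition of $\mathcal I$ give
$$|\langle u,u'\rangle|+|\langle\hat y,\hat y'\rangle|+\int_0^t\|\zeta^J\zeta'^J\|\,ds\le P\sqrt\iota.$$
Apply Lemma 1 to $\Psi_{u+u'}$ at $q_u+q_{u'}$ and use Eq. (S1):
$$\|y(t;u+u')-y(t;u)-y(t;u')\|\le C\rho\int_0^t\|\zeta(s;u)\zeta(s;u')\|\,ds.$$
Together with Eq. (S4), these bounds show that both errors in the lemma are at most $P\sqrt\iota+Z^C2^{-J}$, where the factor $Z^C$ does not depend on $J$.

Choose $J$ so that the second term is at most $\tau/2$. Then choose $\iota=\exp(-C\log^2Z)$ so that the first is too. Declare $a$ and $a'$ adjacent if $a=a'$ or $\mathcal I(a,a')>\iota$. By Eq. (S3), the degree is at most $1+P/\iota$. ∎

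**Lemma 4 (Pruning).** *By evaluating $F$ at most $pP^{2k}$ times, one can select clusters with the following properties. There are at most $P^{2k}$ sums of selected clusters of total size at most $2k$. For every $X$ with $|X|\le2k$, one such sum $u$ satisfies $|\|u\|^2-\|u_X\|^2|\le\eta$ and $|F(u)-F(u_X)|\le\eta$.*

*Proof.* A cluster can be listed, starting from any of its atoms, so that each later atom is adjacent to an earlier one. Hence each atom lies in at most $(2k\Delta)^{j-1}$ clusters of size $j$. Enumerate all clusters $X$ and give each the label
$$\big(|X|,\ \lfloor\|u_X\|^2/\tau\rfloor,\ \lfloor F(u_X)/\tau\rfloor\big).$$
There are at most $Z^C$ labels.

For each label, greedily pick clusters with pairwise disjoint supports, stopping when $2k\Delta+1$ have been picked. If that number is reached, retain only the picked clusters. Otherwise retain every cluster with this label. In the latter case, each of them contains one of the at most $4k^2\Delta$ picked atoms. In total, at most $P^j$ clusters of size $j$ are retained. There are then at most $(2P)^j$ ordered lists of retained clusters of total size $j$, which proves the count.

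Split a given $X$ into its connected components. These are pairwise nonadjacent clusters. If a component is not retained, its label has $2k\Delta+1$ disjoint retained clusters. At most $2k\Delta$ atoms are adjacent to the other components, so one of these clusters avoids them all. Substitute it for the component. The clusters remain pairwise nonadjacent, and we repeat until all are retained.

Labels are preserved, and there are at most $2k$ clusters. Applying Lemma 3 before and after the substitutions shows that $F$ and the squared norm each change by at most $3\cdot2k\tau=\eta$. ∎

**Lemma 5 (Smoothing by time).** *In case (b) of Theorem 2, replace each $\sigma_i$ of layer $l$ in Eq. (2) by*
$$\tilde\sigma_i(z)=\frac1{2\theta_l}\int_{-\theta_l}^{\theta_l}\sigma_i(z+x)\,dx,$$
*keeping the paths $z_i$. The new system has curvature $\delta_0/\theta_\ell$. Its solution satisfies $\|\tilde y(t;u)-y(t;u)\|\le C\eta$ for $\|u\|\le1$ and $t\le T$.*

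*Proof.* Consider a neuron $i$ of layer $l$ and write $\theta=\theta_l$. The derivative $\tilde\sigma_i'(z)=(\sigma_i(z+\theta)-\sigma_i(z-\theta))/(2\theta)$ is bounded by $1$ and is $1/\theta$-Lipschitz. This gives the curvature bound, and also
$$|\tilde g_{s,i}(a)-\tilde g_{s',i}(a)|\le(V/\theta)\,|a|\,|s-s'|.$$

*Step 1: regularity in time.* By Eq. (3), $\tilde y$ is $C$-Lipschitz in time and $\|\tilde\zeta\|\le C$. The block $\tilde\zeta^{(l)}$ of layer $l$ depends only on $\tilde y$ and earlier layers. By induction on $l$, it is $CV/\theta_{l-1}$-Lipschitz in time. Hence
$$\sum_{i\in\text{layer }l}\sup_s\tilde\zeta_i(s)^2\le\|\tilde\zeta^{(l)}(0)\|^2+2\int_0^T\|\tilde\zeta^{(l)}\|\,\|\partial_s\tilde\zeta^{(l)}\|\,ds\le\frac{CV}{\theta_{l-1}}.\tag{S6}$$

*Step 2: the error of one neuron.* With $o=o_i(s,2\theta/\eta)$, we claim that
$$|\tilde g_{s,i}(a)-g_{s,i}(a)|\le(\eta+o/\eta)\,|a|.\tag{S7}$$
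If $\delta_0|a|\ge\theta/\eta$, this follows from $|\tilde\sigma_i-\sigma_i|\le\theta/2$. If $0<\delta_0|a|<\theta/\eta$, put $z=z_i(s)$ and $\alpha=g_{s,i}(a)/a$. By Definition 2,
$$|\sigma_i(z+x)-\sigma_i(z)-\alpha x|\le o|x|\qquad\text{for }|x|\le2\theta/\eta.$$
For $|x|\le\theta/\eta$, it follows that
$$|\tilde\sigma_i'(z+x)-\alpha|\le o\,\frac{|x+\theta|+|x-\theta|}{2\theta}\le o/\eta.$$
Integrating from $0$ to $\delta_0a$ proves the claim.

*Step 3: the total error.* Let $e(s)=\tilde g_s(\tilde\zeta(s))-g_s(\tilde\zeta(s))$. Since $o^2\le2o$, Eqs. (S6), (S7) and (7) give
$$\int_0^T\|e\|^2ds\le C\eta^2+\sum_{l=1}^\ell\frac{4\,\omega(2\theta_l/\eta)}{\eta^2}\cdot\frac{CV}{\theta_{l-1}}\le C\eta^2.$$
The pair $(\tilde y,\tilde\zeta)$ solves the original system with $e$ added to the neuron outputs. Propagating $e$ through the $\ell$ layers changes the vector field by at most $c\|e\|$. Grönwall's inequality gives $\|\tilde y-y\|\le C\int_0^T\|e\|\,ds\le C\eta$. ∎

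**Proof of Theorem 2.** The algorithm works with a system of curvature $\rho$. This is immediate in case (a) and follows from Lemma 5 in case (b).

Fix a grid time $t$. By Lemmas 2 and 4, each repetition produces, with probability at least $1/2$, a vector $u$ with $|\|u\|^2-1|\le C\eta$ and $F(u)\ge F^\star-C\eta$. Normalizing $u$ changes $F$ by at most $C\eta$. By Lemma 5, returning to the unsmoothed system changes both $F$ and $F^\star$ by at most $C\eta$. The added point $x$ therefore satisfies
$$d(t,x)^2\ge(m^\star_t)^2-C\eta\,\delta_0^2.$$
Eq. (3) gives $m^\star_t\ge\delta_0e^{-LT}$. For $C_0$ large enough, we obtain $d(t,x)\ge m^\star_t/(1+\varepsilon/3)$. By independence of the repetitions and a union bound, $\mathcal V$ contains such a point for every grid time with probability at least $1-\gamma$.

Choose the grid spacing $h$ so that $e^{2Lh}\le1+\varepsilon/3$. This needs at most $C/\varepsilon$ grid times. Between any $t\in[0,T]$ and the nearest grid time, every distance changes by a factor of at most $e^{Lh}$. Hence
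$$m^\star_t\le(1+\varepsilon/3)^2\,\bar m_{t,\mathcal V}\le\mu\,\bar m_{t,\mathcal V}.$$
The bounds on size and cost follow from Lemmas 3 and 4, since $P^{2k}=\exp(Ck\log^2Z)$. ∎

*Remark (precision).* The argument tolerates numerical error. In Lemma 2, $Q$ may be replaced by a positive semidefinite matrix within $\eta$ of it, and each atom may be moved by $\eta/(k|\mathcal D|)$. Lemma 3 needs $\mathcal I$ only up to $\iota/2$, and Lemma 4 needs its values only up to $\tau$. These changes affect only the constants.

**Proof of Theorem 3(a).** Let $\sigma(z)$ equal $0$ for $z\le1/2$, $(z-1/2)^2$ on $[1/2,1]$, and $z-3/4$ for $z\ge1$. For a unit vector $w$, let $f_w(x)=w\,\sigma(\langle w,x\rangle)$, with $x_0=0$. The execution from $w$ shows that $m^\star_1\ge5/4$. A point with $\langle w,x\rangle<1/2$ has the same execution and Jacobian as under the zero field.

Run the procedure on the zero field, and draw $w$ uniformly and independently. Each chosen point has $\langle w,x\rangle\ge1/2$ with probability at most $e^{-n/8}$ (Ball 1997, Lemma 2.2). If no point does, the run on $f_w$ is identical and $\mu\,\bar m_{1,\mathcal V}\le\mu<m^\star_1$. Averaging over $w$ proves the claim. ∎

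**Proof of Theorem 3(b).** We use the quasi-linear PCP theorem (Dinur 2007), combined with the reduction to bounded occurrences (Papadimitriou and Yannakakis 1991). There are a constant $\xi\in(0,1)$ and a polynomial-time map from 3-CNF formulas with $s$ clauses to formulas with $M\le s\operatorname{polylog}s$ clauses of three literals each. The new formula has $v\le3M$ variables, each occurring $O(1)$ times. If the original is satisfiable, so is the new one. Otherwise every assignment violates at least $\xi M$ clauses. Under ETH, these cases cannot be distinguished in time $\exp(O(M^{1-a/2}))$.

*Counting clauses.* Let $\varphi(z)=(1+\tanh Kz)/2$, with a constant $K$ such that $\varphi(-1/16)\le\xi/20$. For a clause $j$, let $\lambda_j(x)$ be the sum of its three signed variables. Define
$$g_j(x)=\varphi(\lambda_j(x)+2)-\sum_{i\in j}\big(\varphi(x_i+\tfrac78)-\varphi(x_i-\tfrac78)\big),\qquad g=\frac1M\sum_jg_j.$$
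Then $-3\le g_j\le1$. If $x$ is a satisfying $\pm1$ assignment scaled by a factor in $[15/16,1]$, then $g(x)\ge1-0.2\xi$.

If the signs of a real vector $x$ violate clause $j$, then either one of its variables has $|x_i|\le3/4$ or $\lambda_j(x)\le-9/4$. In both cases $g_j(x)\le\xi/10$. For an unsatisfiable formula, therefore, $g\le1-0.9\xi$ everywhere.

Put $h=g-g(0)$ and $h_0=1-0.9\xi-g(0)$. Since $-2.05\le g(0)\le-1.7$, we have $-1.3\le h\le4$ and $1.8\le h_0\le4$. Thus $|h|\le h_0$ everywhere in the unsatisfiable case, while $h\ge h_0+0.7\xi$ at the scaled satisfying assignments.

*Items 1 and 2.* Let $R=\lceil\sqrt M\rceil$, $\theta\in(0,1]$ and $S=\theta^2M/R\in[\theta^2R/4,\theta^2R]$. On $\mathbb R^v\times\mathbb R$, consider
$$\partial_tx=0,\qquad\partial_tx'=S\,g(x/\theta).$$
This network has $7M$ neurons with activation $\theta^2\tanh(z/\theta)$, for which $\kappa=1$ is valid. Its input matrix has bounded absolute row and column sums, and its output weights are $\pm1/(2R)$. Hence $W=O(1)$.

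Take the ball of radius $\delta_0=\Lambda\theta R$ around the origin, where $\Lambda=\lceil\sqrt{60/\xi}\,\rceil$. The distance at time $1$ is $\|(x,\,x'+Sh(x/\theta))\|$. In the unsatisfiable case, $m^\star_1\le\delta_0+Sh_0$.

In the satisfiable case, let $x$ be $\theta$ times a satisfying assignment, and let $x'=(\delta_0^2-\|x\|^2)^{1/2}\ge\delta_0(1-3/\Lambda^2)$. Projecting onto the unit vector $(x,x')/\delta_0$ gives $m^\star_1\ge\delta_0+S(h_0+\xi/2)$.

The two bounds differ by a factor of at least $1+\theta\xi/(8(\Lambda+4))$. So $\varepsilon=\varepsilon_0\theta$ separates the cases when $\varepsilon_0$ is small. Taking $\theta=1$ gives $\delta_0^2=O(M)$ and proves item 1. Taking $\theta=1/(\Lambda R)$ gives $\delta_0=1$ and $\varepsilon^{-2}=O(M)$, which proves item 2.

*Item 3.* Use $\theta=1$ and $\varphi(z)=\operatorname{ReLU}(8z+\frac12)-\operatorname{ReLU}(8z-\frac12)$, which satisfies the same inequalities. Dividing the state by $\delta_0$ changes only the biases of a ReLU network and makes the initial radius $1$. The central preactivations are constant, and $n=O(M)$.

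*Item 4.* Use tanh, $\theta=\delta_0=1$, $T=\frac12\log v$, and
$$\partial_tx=x,\qquad\partial_tx'=K'\big(Sg(x)-x'\big),$$
with a constant $K'$ such that $(15/16)^{K'}\le\xi/30$. From the initial state $(x,x')$, the final deviation of the last coordinate is
$$e^{-K'T}x'+S\int_0^TK'e^{-K'(T-t)}h(e^tx)\,dt.$$
In the unsatisfiable case, $(m^\star_T)^2\le v+(1+Sh_0)^2$. In the satisfiable case, start from a satisfying assignment divided by $\sqrt v$, with $x'=0$. The times with $e^{t-T}\ge15/16$ carry weight at least $1-\xi/30$ in the integral, so $(m^\star_T)^2\ge v+S^2(h_0+\xi/2)^2$.

Since $v\le12S^2$, the two cases differ by a constant factor for large $M$, and a sufficiently small $\varepsilon_0$ separates them. Finally, $e^{2T}=v=O(M)$, which proves item 4. ∎
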